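# Timeline-based games with nested rules and infinite plays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a timeline-based game, a controller and its environment jointly build a set of timelines, subject to temporal constraints called synchronisation rules. Deciding whether the controller wins is 2EXPTIME-complete. However, this result concerns goals that are met by a finite plan, and rules that can be neither negated nor nested. In this paper, we remove both restrictions at the same complexity. We define winning conditions on infinite plays in which existential statements with conjunctive clauses are freely negated and nested, together with bounded first-order formulas and tests on the plan built so far. Over discrete time and with perfect information, we decide the winner and synthesise a controller in time $2^{K\cdot 2^{O(n)}}$, where $n$ is the size of the game and $K$ is its largest constant. This is doubly exponential when constants are written in binary. Moreover, we show that the extended games become 3EXPTIME-complete if clauses may contain disjunctions, or if some variables are hidden from the controller.

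## 1 Introduction

Timeline-based planning [17] describes a system by the evolution over time of a set of state variables, and specifies the acceptable evolutions by *synchronisation rules*. To handle nondeterministic environments, Gigante et al. [8] introduced *timeline-based games* and proved that the existence of a winning strategy is decidable in doubly exponential time. They later showed the problem to be 2EXPTIME-complete [9], and Acampora et al. [1] gave a doubly exponential procedure for controller synthesis. Singly exponential deterministic automata are available for a fragment of the qualitative rules [7].

In these games, the controller wins by reaching a finite solution plan, and each rule consists of one universal quantifier followed by existential ones. Infinite plans with recurrent goals were studied by Della Monica et al. [6], but without an adversary. Their automata are nondeterministic and doubly exponential, so determinising them yields a triply exponential game.

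Related questions have been investigated for temporal logics. A bounded variant of timed propositional temporal logic captures planning problems with bounded constraints [5]. Ničković and Piterman [18] translate metric temporal logic, under bounded variability, into doubly exponential deterministic timed automata. They separate a deterministic monitor from a small set of predictions about the future, and their construction is the closest precedent of ours. It does not treat statements that relate many time points at unbounded distances, as synchronisation rules do.

This paper extends the 2EXPTIME upper bound of [8] to infinite plays and to rules that are negated and nested to any depth. As in [8], time is discrete, information is perfect and clauses are conjunctive. The main technical result is a counting property. An exponentially long look at the future leaves only exponentially many possibilities for the truth values of all subformulas over the *entire* past. We also prove that, in the extended games, dropping either conjunctive clauses or perfect information costs exactly one more exponential.

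The paper is organised as follows. Section 2 recalls timeline-based games, and Section 3 discusses their limitations. Section 4 defines games with nested rules, and Section 5 solves them. Section 6 studies the two harder variants, and Section 7 concludes.

## 2 Timeline-based planning games

We recall the framework of [8]. All numbers in the input are written in binary.

### 2.1 Basic definitions

**Definition 1 (State variables and plans).** A *state variable* $x$ has a finite domain $V_x$ and a transition function $T_x:V_x\to2^{V_x}$. Each value $v$ has lower and upper duration bounds and a tag $\gamma_x(v)\in\{\mathsf c,\mathsf u\}$. A *token* for $x$ is a nonempty finite interval of $\mathbb N$ labelled by a value. A *timeline* is a finite or infinite sequence of consecutive tokens starting at time 0. A *plan* has one timeline for each variable, all with the same horizon.

A *synchronisation rule* has the form
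$$a_0[x_0=v_0]\to \mathcal E_1\vee\dots\vee\mathcal E_k,\qquad \mathcal E_i=\exists a_1[x_1=v_1]\dots a_r[x_r=v_r].\ \mathcal C .$$
The clause $\mathcal C$ is a conjunction of constraints $l\le p'-p\le u$, where $p,p'$ are token endpoints or constant times, and $u$ may be infinite. The rule holds if every token with $x_0=v_0$ makes some $\mathcal E_i$ true. A *triggerless* rule just requires some $\mathcal E_i$ to be true. A plan is a *solution* for a set $\mathcal R$ of rules if it satisfies $\mathcal R$, the transition functions and the duration bounds.

### 2.2 Games with finite goals

The controller, *Charlie*, starts the tokens of the variables in $SV_C$. The environment, *Eve*, starts those of the variables in $SV_E$. A token is ended by Charlie if its value is tagged $\mathsf c$, and by Eve otherwise.

**Definition 2 (Play).** In round $t=0,1,\dots$, first Charlie and then Eve choose a set of start and end actions. Together, they must start one token on each timeline that has no open token, and none on the others. They may end any token in progress, which then has end time $t+1$. Charlie's move must admit a legal reply.

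We record round $t$ by a letter containing, for each variable $x$, the proposition $x{=}v$ for its current value. The letter also contains $\mathit{first}_x$ if a token of $x$ starts in that round, and $\mathit{last}_x$ if one ends. A play is thus an infinite word, and the legal moves depend only on the previous letter. A finite prefix denotes the plan obtained by closing its open tokens.

The games of [8] also have *wait* moves. Eve can always answer a wait at the current time, which turns it into an empty move, so omitting waits does not change the winner. We let a player start and end a token in the same round. Forbidding this affects none of our upper bounds.

**Definition 3 (Timeline-based game).** A *timeline-based game* is a tuple $G=(SV_C,SV_E,\mathcal S,\mathcal D)$, where $\mathcal S$ and $\mathcal D$ are sets of rules. A prefix is *admissible* if it is a solution for $\mathcal D$, and *successful* if it is a solution for $\mathcal D\cup\mathcal S$. A strategy of Eve is *admissible* if it produces an admissible prefix against every strategy of Charlie. Charlie *wins* if he has a strategy that produces a successful prefix against every admissible strategy of Eve.

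## 3 Limitations of the current approach

As observed in [8], Definition 3 amounts to the following condition: if the play has an admissible prefix, then it has a successful one.

No condition of this form expresses that a satellite takes measurements infinitely often. If a successful prefix existed, all its extensions would be winning, including those where measurements stop. If none existed, a losing play would have an admissible prefix, and all extensions of that prefix would be losing, including those where measurements go on.

A second limitation is that rules are flat. Suppose that each measurement must be followed by a downlink inside a visibility window, and that a downlink counts only if *no* fault starts shortly after it. The second requirement is a negated statement about a token quantified by the first. A planner can flatten such a requirement by recording the truth of the inner statement in an auxiliary variable. In a game, this would force a player to announce something that depends on the opponent's future moves.

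## 4 Games with nested rules

Our formulas are evaluated at a position of a nonempty finite or infinite word. They use variables that range over positions, and the variable $z_0$ always denotes the current position.

**Definition 4 (Nested rules).** An *atom* has one of the following forms, where $\psi$ is a formula and $c\in\mathbb Z$:

- $\psi(y)$, meaning that $\psi$ holds at $y$;
- $z-y\ge c$;
- $\psi[y,z)$, meaning that $y\le z$ and $\psi$ holds at every $s$ with $y\le s<z$.

*Formulas* are built from propositions and $\top$ by the Boolean connectives and by three further constructs:

1. an *existential statement* $\exists z_1\dots z_k.\,\mathcal C$, whose clause $\mathcal C$ is a conjunction of atoms over $z_0,\dots,z_k$;
2. a *bounded formula*, that is, a first-order formula over atoms, with no free variable other than $z_0$, whose quantifiers have the form $\exists z\in[y-c,y+c]$;
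3. a *prefix test* $\lfloor\psi\rfloor$, which holds at position $t$ of $w$ if $\psi$ holds at position $t$ of the finite word $w_0\cdots w_t$.

The *size* of a formula is its number of symbols, where a constant counts as one symbol and repeated subformulas are shared. We write $K$ for the largest absolute value of a constant, and take $K\ge1$.

Outside bounded formulas, negation applies only to properties of a single position, as in the unary negation fragment of ten Cate and Segoufin [3]. The usual temporal operators are abbreviations:
$$\mathsf X^c\psi=\exists z.\,(z-z_0=c\wedge\psi(z)),\qquad \psi\,\mathsf U\,\chi=\exists z.\,(\psi[z_0,z)\wedge\chi(z)),$$
$$\psi\,\mathsf S\,\chi=\exists z.\,(\chi(z)\wedge(\mathsf X\psi)[z,z_0)).$$
Here $\mathsf X=\mathsf X^1$. We also use $\mathsf Y=\mathsf X^{-1}$, $\mathsf F\psi=\top\,\mathsf U\,\psi$ and $\mathsf G\psi=\neg\mathsf F\neg\psi$. The formula $\Box\psi=\neg\exists z.(\neg\psi)(z)$ says that $\psi$ holds everywhere.

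**Definition 5 (Game with nested rules).** A *game with nested rules* is a tuple $(SV_C,SV_E,\varphi)$, played as in Definition 2. Charlie *wins* if he has a strategy all of whose plays satisfy $\varphi$ at position 0. The size $n$ of the game is the size of $\varphi$ plus the total size of the domains.

We now translate ordinary rules. Let $\mathit{close}_x=\mathit{last}_x\vee\neg\mathsf X\top$. A token quantifier $a[x=v]$ becomes two variables $s_a,e_a$ with the atoms
$$(\mathit{first}_x\wedge x{=}v)(s_a),\qquad(\neg \mathit{close}_x)[s_a,e_a),\qquad \mathit{close}_x(e_a).$$
The token starts at $s_a$ and ends at $e_a+1$, so each constraint becomes at most two distance atoms. Constant times are measured from an extra variable $o$ with the atom $(\neg\mathsf Y\top)(o)$.

A rule with a trigger becomes $\Box((\mathit{first}_{x_0}\wedge x_0{=}v_0)\to\bigvee_i\mathcal E_i)$, where $s_{a_0}$ is $z_0$ and $e_{a_0}$ is quantified in each $\mathcal E_i$. A triggerless rule becomes $\bigvee_i\mathcal E_i$. Duration bounds are themselves rules, one for each value. Transitions are enforced by the formulas
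$$\Box\Big((\mathit{last}_x\wedge x{=}v\wedge\mathsf X\top)\to\mathsf X\bigvee_{v'\in T_x(v)}x{=}v'\Big).$$

Let $\mathit{sol}(\mathcal R)$ be the conjunction of these formulas for a set $\mathcal R$ of rules. It has linear size. On a finite word, it says that the closed plan is a solution for $\mathcal R$. On an infinite word, it says that every token ends and the infinite plan is a solution.

**Proposition 6.** Charlie wins a timeline-based game $G$ if and only if he wins the game with nested rules given by
$$\varphi_G=\mathsf F\lfloor \mathit{sol}(\mathcal D)\rfloor\to\mathsf F\lfloor \mathit{sol}(\mathcal D\cup\mathcal S)\rfloor .$$
If the empty plan counts as admissible (respectively, successful), the left (respectively, right) side is replaced by $\top$.

*Proof.* A strategy enforcing $\varphi_G$ clearly wins $G$. Conversely, let $\sigma$ win $G$. Call a history *escaping* if it has no admissible prefix and, from it, Charlie can avoid admissible prefixes forever. Let Charlie follow $\sigma$ until the first escaping history, if any, and then avoid them. If he switches, $\varphi_G$ holds vacuously.

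Suppose that he never switches and that the play has an admissible prefix. Let Eve reply as in this play for as long as Charlie conforms to it. If he deviates before an admissible prefix occurs, the last common history is not escaping. By determinacy of reachability games, Eve can then force an admissible prefix, and we let her do so. This strategy of Eve is admissible and produces the given play against $\sigma$. Hence the play has a successful prefix. ∎

The new games are strictly more general. For instance, $\mathit{sol}(\mathcal D)\to\mathit{sol}(\mathcal D\cup\mathcal S)$ asks for an infinite solution plan whenever the play respects the domain rules. The first requirement of Section 3 is $\mathsf{GF}(\mathit{first}_x\wedge x{=}\mathit{Measure})$. The second is obtained by adding an atom $(\neg\theta)(e_b)$ to the clause that quantifies the downlink $b$, where $\theta$ states that a fault starts soon.

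## 5 Decidability and complexity

We translate a formula $\varphi$ of size at most $n$ into a deterministic parity automaton, and then solve a parity game. We write $E$ for any quantity bounded by $2^{K\cdot2^{O(n)}}$, so that $E^{2^{O(n)}}$ is again of the form $E$. We use two known results.

- **Determinisation** [19]. A nondeterministic Büchi automaton with $s$ states has an equivalent deterministic parity automaton with $2^{O(s\log s)}$ states and $O(s)$ priorities. It can be built in time polynomial in this number of states and in the size of the alphabet.
- **Parity games** [23]. A parity game with $N$ positions and $d$ priorities can be solved, and a positional winning strategy computed, in time $N^{O(d)}$.

Until Theorem 13, words are infinite and $\varphi$ has no prefix tests. Let $\theta_1,\dots,\theta_r$ be its existential statements and bounded formulas, each listed after those occurring in it. Let $m_i\ge1$ be the number of variables of $\theta_i$, including $z_0$, with quantified variables renamed apart. Then $\sum_i m_i\le n$.

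An *annotated word* carries at each position one extra bit for each $\theta_i$. Through the Boolean connectives, these bits give every subformula a *recorded value*. The annotation is *correct* if each bit equals the value of $\theta_i$ computed from the recorded values of the formulas in its atoms. By induction on $i$, every word has exactly one correct annotation, and it records the true values.

### 5.1 Partial witnesses

Fix an existential statement $\theta$ whose set of variables $Z$ has $m$ elements. Fix also an annotated word, not necessarily correct. Formulas in atoms are read through their recorded values. For $j\in\mathbb Z$, let
$$I_j=\{t\in\mathbb N: t<jK\},\qquad B_j=I_{j+1}\setminus I_j .$$
We call $B_j$ a *block*. Blocks of negative index are empty.

**Definition 7 (Partial witness).** A *$j$-witness* is a map $f:Z\to I_j\cup\{\infty\}$ that meets the following condition for each atom of $\theta$, where $\infty+c=\infty$:

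- (A1) for $\psi(y)$: either $f(y)=\infty$ or $\psi$ holds at $f(y)$;
- (A2) for $z-y\ge c$: $f(z)\ge f(y)+c$;
- (A3) for $\psi[y,z)$: $f(y)\le f(z)$, and $\psi$ holds at every $s\in I_j$ with $f(y)\le s<f(z)$.

Its *pending set* is $f^{-1}(\infty)$. It is a $j$-witness *for $t$* if $f(z_0)=t$ when $t\in I_j$, and $f(z_0)=\infty$ otherwise. We denote by $\Lambda_j(t)$ the family of pending sets of the $j$-witnesses for $t$.

Intuitively, the pending variables are still to be placed in the future. The function $\Lambda_j$ depends only on the recorded values in $I_j$, and $\Lambda_j(t)=\{Z\}$ for $j\le0$. A $j$-witness with no pending variable is an ordinary satisfying assignment, which we call a *witness*. Hence $\theta$ holds at $t$ if and only if $\varnothing\in\Lambda_j(t)$ for some $j$, and then for all larger $j$.

A map on $Z$ avoids at least one of any $m+1$ blocks. The next lemma cuts it at such a block. It is a form of the window argument used in [8].

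**Lemma 8 (Cutting).** Let $i<j$, and let $f:Z\to I_j\cup\{\infty\}$ avoid $B_i$. Let $R=\{z:f(z)\ge iK\}$, and obtain $g$ from $f$ by sending $R$ to $\infty$. Then $f$ is a $j$-witness if and only if $g$ is an $i$-witness and:

- (C1) $f$ meets (A1)–(A3) for the atoms whose variables all lie in $R$;
- (C2) for each atom $\psi[y,z)$ with $y\notin R$ and $z\in R$, the formula $\psi$ holds at every $s\in I_j$ with $iK\le s<f(z)$.

*Proof.* We compare the conditions atom by atom. If no variable of the atom lies in $R$, the conditions on $f$ and on $g$ coincide. If all do, the condition on $g$ is trivial and the one on $f$ is (C1).

The remaining atoms are $z-y\ge c$ and $\psi[y,z)$ with exactly one variable in $R$. Suppose $y\notin R$ and $z\in R$. Then $f(z)>f(y)+K$, so a distance atom holds for both maps. For an interval atom, the condition on $f$ splits at $iK$ into the condition on $g$ and (C2). Suppose instead $y\in R$ and $z\notin R$. Then $f(y)>f(z)+K$, and both maps violate the atom. ∎

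Conditions (C1) and (C2) involve only $R$, the values of $f$ on $R$, and the letters in $I_j\setminus I_i$. Therefore, replacing the values of a $j$-witness $f$ outside $R$ by those of any $i$-witness with pending set $R$ gives a $j$-witness. We call this *splicing at $i$*.

A priori, $\Lambda_j$ could take doubly exponentially many values along one word. We show that it takes linearly many. The reason is that the atoms are closed under minimum and maximum, a property long used in constraint satisfaction [12] and for conjunctive queries [10].

**Lemma 9.** For every $j$, the set $\mathbb N$ can be split into at most $2m+1$ intervals, on each of which $\Lambda_j$ takes at most one value other than the empty family.

*Proof.* We first show that $j$-witnesses are closed under pointwise minimum and maximum. This is clear for (A1). Suppose that two $j$-witnesses give the variables $(y,z)$ of a binary atom the values $(a,b)$ and $(a',b')$, with $a\le a'$. If $b\le b'$, the minimum and the maximum are these same pairs. Otherwise they are $(a,b')$ and $(a',b)$. For (A2), both are valid because $b>b'\ge a'+c\ge a+c$. For (A3), we have $a\le a'\le b'<b$, so both define subintervals of $[a,b)$.

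It follows that, for $t\le t'$,
$$R\in\Lambda_j(t),\ R'\in\Lambda_j(t')\quad\Longrightarrow\quad R\cap R'\in\Lambda_j(t),\ \ R\cup R'\in\Lambda_j(t').\tag{1}$$

Consider only positions whose family is nonempty. Taking $t=t'$ in (1) shows that $\Lambda_j(t)$ has a least member $\mu(t)$ and a greatest member $\nu(t)$. For $t<t'$, (1) gives $\mu(t)\subseteq\mu(t')$ and $\nu(t)\subseteq\nu(t')$.

Suppose that both inclusions are equalities. Each $R\in\Lambda_j(t)$ equals $R\cup\mu(t')$, so it belongs to $\Lambda_j(t')$. Each $R'\in\Lambda_j(t')$ equals $\nu(t)\cap R'$, so it belongs to $\Lambda_j(t)$. Thus the family changes only when $|\mu(t)|+|\nu(t)|$ increases, which happens at most $2m$ times. ∎

### 5.2 Checking annotations

The *profile* of a position $t$ is $P_j(t)=(\Lambda_{j-m}(t),\dots,\Lambda_j(t))$. It can be stored in $(m+1)2^m$ bits.

For a fixed word and a fixed $j$, only $2^{O(m)}$ distinct profiles occur. Indeed, the $m+1$ partitions given by Lemma 9 have a common refinement with $O(m^2)$ intervals. On each interval, each component of the profile takes at most two values.

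Profiles can also be updated locally. Every $(j+1)$-witness avoids one of $B_{j-m},\dots,B_j$. By Lemma 8, $\Lambda_{j+1}(t)$ therefore consists of the sets $h^{-1}(\infty)$ where:

- $j-m\le i\le j$ and $R\in\Lambda_i(t)$;
- $h:R\to B_{i+1}\cup\dots\cup B_j\cup\{\infty\}$ meets (C1) and (C2) for the indices $i$ and $j+1$;
- if $z_0\in R$, then $h(z_0)$ is the value required of a $(j+1)$-witness for $t$.

So $P_{j+1}(t)$ is determined by $P_j(t)$, the letters of $B_{j-m},\dots,B_j$, and the place of $t$ relative to these blocks: before them, after them, or at a given offset inside them. Exhaustive search computes it in time $E$.

**Lemma 10.** A deterministic Büchi automaton accepting exactly the correctly annotated words can be built in time $E$.

*Proof.* It suffices to check the bits of each $\theta_i$ separately, and then take the product of at most $n$ automata with a round-robin counter.

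The value at $t$ of a bounded formula with $m$ variables depends only on the letters within distance $mK$ of $t$. Its bits are checked by an automaton that stores the last $2mK+1$ letters.

For an existential statement $\theta$, the automaton buffers its input and processes one block at a time. After reading $I_j$, call a position *old* if it lies in $I_{j-m}$. The state holds:

- the letters of $B_{j-m},\dots,B_{j-1}$, and the profile of each of their positions;
- the profile shared by all positions $t\ge jK$;
- the set $\mathit{Neg}$ of profiles of the old positions with bit 0;
- the set $\mathit{Pos}$ of profiles of the old positions $t$ with bit 1 and $\varnothing\notin\Lambda_j(t)$;
- a subset $\mathit{Due}\subseteq\mathit{Pos}$, initially empty.

On reading $B_j$, the automaton updates all profiles. All old positions use the same update function, so the three sets are updated elementwise. The profiles of the positions in $B_{j-m}$ are then added to $\mathit{Neg}$ or $\mathit{Pos}$, according to their bits.

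Call a profile *fulfilled* if its last family contains $\varnothing$. The automaton deletes fulfilled profiles from $\mathit{Pos}$ and $\mathit{Due}$, and moves to a rejecting sink if $\mathit{Neg}$ contains one. If $\mathit{Due}$ was empty before the step, it is reset to the new $\mathit{Pos}$. A state other than the sink is accepting if $\mathit{Due}$ is empty. This is the breakpoint construction of Miyano and Hayashi [16].

A wrong bit 0 eventually leads to the sink. A position with a wrong bit 1 stays represented in $\mathit{Pos}$ forever, so $\mathit{Due}$ is empty only finitely often. If all bits are correct, the sink is never reached. Moreover, each reset then loads the profiles of finitely many positions, all of which are eventually fulfilled, so the run is accepting.

Each of the three sets has $2^{O(m)}$ elements. A reachable state thus takes $K\cdot2^{O(n)}$ bits, and we construct only the reachable states. ∎

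### 5.3 Counting annotations

Erasing the annotation from this automaton and then determinising would cost a third exponential. We avoid this by showing that few annotations are possible at any time.

**Lemma 11.** Let $\theta$ be an existential statement or a bounded formula with $m$ variables, and let $a\in\mathbb N$. Fix the recorded values, on $I_{a+8^m}$, of the formulas in its atoms. Over all infinite continuations, the set
$$T=\{t\in I_a:\theta\text{ holds at }t\}$$
takes at most $64^m$ values.

*Proof.* For a bounded formula, $T$ is determined by the fixed values. Let $\theta$ be an existential statement, and fix a continuation.

For each $i\in[a,a+m]$ and each $R\subseteq Z$, choose a witness $f_{i,R}$ that avoids $B_i$ and has $\{z:f_{i,R}(z)\ge iK\}=R$, if one exists. The chosen witnesses use at most $M=m(m+1)2^m$ positions in total. Hence they all avoid a common block $B_j$ with
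$$a+m<j\le a+m+M+1\le a+8^m .$$

We claim that every $t\in T$ has a witness avoiding $B_j$. Take any witness $f$ for $t$. It avoids some $B_i$ with $a\le i\le a+m$. Let $R=\{z:f(z)\ge iK\}$, and note that $z_0\notin R$. Splicing at $i$, keep the values of $f$ outside $R$ and use those of $f_{i,R}$ on $R$. The result is a witness for $t$, and it avoids $B_j$.

Cutting this witness at $j$ shows that $\Lambda_j(t)$ is nonempty. Moreover, if $t'\in I_a$ and $\Lambda_j(t')=\Lambda_j(t)$, then splicing at $j$ yields a witness for $t'$. Therefore $T$ is a union of classes
$$\{t\in I_a:\Lambda_j(t)=\Lambda\},$$
where $\Lambda$ is a nonempty family. By Lemma 9, there are at most $2m+1$ such classes. They depend only on $j$ and on the fixed values. There are at most $8^m$ choices of $j$, which leaves at most $8^m\cdot2^{2m+1}\le64^m$ possibilities for $T$. ∎

Under nesting, these bounds multiply, while the required look-aheads add up.

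**Lemma 12.** Let $W=(8^n+1)K$, and let $u$ be an unannotated word of length $\ell+W$. The correct annotations of the infinite extensions of $u$ have at most $64^n$ distinct restrictions to the first $\ell$ positions.

*Proof.* Put $a_r=\lceil \ell/K\rceil$ and $a_{i-1}=a_i+8^{m_i}$. Then $a_0K\le \ell+W$, so $u$ fixes the propositions on $I_{a_0}$.

Suppose that the bits of $\theta_k$ on $I_{a_k}$ have been fixed for all $k<i$. Then the formulas in the atoms of $\theta_i$ are fixed on $I_{a_{i-1}}$. By Lemma 11, there are at most $64^{m_i}$ possibilities for the bits of $\theta_i$ on $I_{a_i}$. The product of these bounds is at most $64^n$. ∎

### 5.4 Solving the game

We can now build the deterministic automaton. Its last step uses a bound on the number of simultaneously reachable states, an idea related to the width of Kuperberg and Majumdar [13]. To keep determinisation a black box, we pass through an alphabet of graphs, as in the full automata of Yan [22].

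**Theorem 13.** Let $\varphi$ be a formula of size at most $n$, possibly with prefix tests, whose constants have absolute value at most $K$. Its infinite models are recognised by a deterministic parity automaton with $2^{K\cdot2^{O(n)}}$ states and $2^{O(n)}$ priorities, which can be built in time $2^{K\cdot2^{O(n)}}$.

*Proof.* Assume first that $\varphi$ has no prefix tests. Let $\mathcal H$ be the automaton of Lemma 10, modified to check also that $\varphi$ is recorded as true at position 0.

*Delayed simulation.* Consider pairs $(q,v)$, where $q$ is a state of $\mathcal H$ and $v$ is an unannotated word of length at most $W$. Call a pair *live* if $\mathcal H$ accepts from $q$ some annotated word whose underlying word begins with $v$. There are $E$ pairs, and a graph search finds the live ones.

We define a nondeterministic Büchi automaton $\mathcal N$ whose states are the live pairs. It starts in $(q_0,\varepsilon)$, where $q_0$ is the initial state of $\mathcal H$. If this pair is not live, then $\varphi$ has no model and we are done. The automaton first stores $W$ letters. Afterwards, at each step, it appends the input letter to $v$, removes the oldest letter, guesses an annotation for it, and feeds the annotated letter to $\mathcal H$. A pair is accepting if $q$ is.

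An accepting run of $\mathcal N$ gives an accepting run of $\mathcal H$. Conversely, an accepting run of $\mathcal H$ gives a run that visits only live pairs. So $\mathcal N$ accepts exactly the models of $\varphi$.

Suppose that $\mathcal N$ reaches $(q,v)$ on a word $u$ of length $\ell+W$. Then $v$ consists of the last $W$ letters of $u$, and $q$ is determined by the annotation guessed for the first $\ell$ letters. By liveness, this annotation extends to the correct annotation of an extension of $u$. By Lemma 12, at most $b=64^n$ states of $\mathcal N$ are reachable on any one word.

*Determinisation.* The subset automaton of $\mathcal N$ therefore has at most $E^b=E$ reachable states. Number the members of each reachable subset from 1 to at most $b$. Let each transition of the subset automaton output the bipartite graph of the transitions of $\mathcal N$ between the two numbered subsets, marking the edges that enter accepting states.

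A word is a model if and only if its sequence of graphs contains an infinite path that starts at vertex 1 and has infinitely many marked edges. A Büchi automaton with $2b$ states recognises such sequences, over an alphabet of size $2^{O(b^2)}$. Determinise it, and run the result on the output of the subset automaton. The composition has $E$ states and $O(b)$ priorities, and is built in time $E$.

*Prefix tests.* Let $\psi$ have no prefix tests. We first build a deterministic finite automaton for the words that satisfy $\psi$ at their last position. Take a fresh proposition $\mathit{in}$, and obtain $\psi'$ by restricting every quantified variable of $\psi$ to the positions where $\mathit{in}$ holds. Mark a finite word with $\mathit{in}$ and pad it with infinitely many empty letters. The finite word satisfies $\psi$ at its last position if and only if the padded word satisfies
$$\mathsf F(\mathit{in}\wedge\neg\mathsf X\,\mathit{in}\wedge\psi').$$
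This formula has size $O(n)$. Build its parity automaton, and declare final the states from which the padding is accepted.

For a general $\varphi$, replace each prefix test by a fresh proposition, innermost first. The value of a test at $t$ depends only on the letters up to $t$, and is unchanged if the word is truncated after $t$. It is therefore computed by the finite automaton for its body, reading the input together with the values of the inner tests. Finally, run the parity automaton of the resulting formula on the input extended with all these values. This cascade of at most $n+1$ automata has $E$ states and the priorities of its last component. ∎

Taken separately, the dependence on each parameter is optimal for deterministic automata. The formula $\mathsf G(p\leftrightarrow\mathsf X^Kq)$ has at least $2^K$ residual languages. The formula $\mathsf G(p\to\bigvee_{i\le k}(p_i\wedge\mathsf Fq_i))$ has $2^{2^{\Omega(k)}}$, because a prefix can impose any satisfiable monotone condition on the set of $q_i$ still to come.

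**Theorem 14.** Given a game with nested rules of size $n$, whose constants have absolute value at most $K$, one can decide whether Charlie wins in time $2^{K\cdot2^{O(n)}}$. If he does, a finite-state winning controller can be built within the same time. With constants written in binary, the decision problem is 2EXPTIME-complete.

*Proof.* Form a parity game whose positions record the previous letter, the state of the automaton of Theorem 13 and, on Eve's turn, Charlie's move. There are $2^{O(n)}$ letters and moves, so the game has $E$ positions and $2^{O(n)}$ priorities. It is solved in time $E^{2^{O(n)}}=E$, and a positional winning strategy gives the controller. For an input of length $|G|$, we have $n=O(|G|)$ and $K\le2^{|G|}$. The running time is thus $2^{2^{O(|G|)}}$.

For hardness, let each player own some Boolean variables and the ends of their tokens. By ending every token at once, a player can choose fresh values in each round. The games therefore include LTL realisability, which is 2EXPTIME-hard [21]. ∎

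By Proposition 6, Theorem 14 contains the upper bound of [8] as the special case $\varphi=\varphi_G$.

## 6 Disjunctive clauses and hidden variables

We consider two further extensions of games with nested rules.

- With *disjunctive clauses*, the clause of an existential statement may combine atoms by both $\wedge$ and $\vee$.
- With *hidden variables*, Charlie's strategy may not depend on the propositions of some designated variables of Eve, all of whose values are tagged $\mathsf u$.

The lower bounds below use the standard device of letting the opponent challenge one cell of a computation. The hidden version follows the idea of Reif [20].

**Theorem 15.** With constants written in binary, deciding whether Charlie wins a game with nested rules is 3EXPTIME-complete under either extension. Hardness already holds with a single disjunctive statement, or with a single hidden Boolean variable.

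*Proof. Upper bounds.* Put each disjunctive clause in disjunctive normal form, and distribute the quantifiers over the disjunction. With shared subformulas, the result has size $2^{O(n)}$, and Theorem 14 applies.

For hidden variables, convert the parity automaton of $\neg\varphi$ into a Büchi automaton, at polynomial cost. Intersect it with the legal plays, and project away the hidden propositions. This doubly exponential automaton accepts the visible plays that have a losing completion. Charlie wins exactly if he can avoid those plays. Determinising the automaton and solving the resulting parity game takes triply exponential time.

*Lower bounds.* The class 3EXPTIME coincides with alternating doubly exponential space [4]. Take an alternating machine that always halts and whose configurations have length $L=2^N$. Here $N=2^k$, and $k$ is polynomial in the input length.

Configurations are words over an alphabet $\Gamma$, with the state attached to the scanned symbol. They begin and end with a marker $\#$ that the head never visits. Each configuration has two successors, numbered 0 and 1, and a halting configuration is its own successor. Each symbol of a successor is determined by the successor's number and by the three nearest symbols of the previous configuration. Markers never change.

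Charlie owns Boolean variables $i_1,\dots,i_k,a,b_C$ and a variable $s$ with domain $\Gamma$. Eve owns Boolean variables $b_E,h$. Each player ends their own tokens, and the formula refers only to values.

Time is divided into *cells* of $N$ positions, and $L$ consecutive cells form a configuration. The bits $a$ of a cell spell its *address*, least significant bit first. Its *symbol* is the value of $s$ at its first position. Define
$$\mathit{cell}=\textstyle\bigwedge_j\neg i_j,\qquad \mathit{conf}=\mathit{cell}\wedge\exists z.\,(z-z_0=N\wedge(\neg a)[z_0,z)).$$
A formula $\mathit{Fmt}$ of polynomial size states four conditions.

1. The bits $i_j$ count time modulo $N$.
2. The addresses count cells modulo $L$. That is, $\mathit{conf}$ holds initially, and
$$\mathsf G\big((a\leftrightarrow\neg\mathsf X^Na)\leftrightarrow\exists z.\,(\mathit{cell}(z)\wedge a[z,z_0))\big).$$
3. The first configuration is the initial one. This uses an operator $\mathsf X^{jN}$ for each input symbol, and $\mathsf U$ for the blank part.
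4. Some cell carries an accepting state.

The following formulas say that $\chi$ holds, respectively, at the start of the next configuration and somewhere in it:
$$\mathit{next}(\chi)=\mathsf X(\neg\mathit{conf}\ \mathsf U\ (\mathit{conf}\wedge\chi)),$$
$$\mathit{later}(\chi)=\mathit{next}\big(\chi\vee\mathsf X(\neg\mathit{conf}\ \mathsf U\ (\neg\mathit{conf}\wedge\chi))\big).$$

The successor number leading to a configuration is read at its first position. It is $b_E$ if the preceding configuration is universal, and $b_C$ otherwise. Which case applies is expressed by $\mathsf Y(\neg\mathit{conf}\ \mathsf S\ (\mathit{cell}\wedge\mathit{univ}))$, where $\mathit{univ}$ says that $s$ carries a universal state.

Using $\mathit{next}$ and $\mathsf X^{\pm N}$, we can then write, for each $\gamma\in\Gamma$, a formula $\mathit{exp}_\gamma$ saying that the machine prescribes $\gamma$ for the current address in the next configuration. A cell is *wrong* if its symbol differs from the one prescribed by the preceding configuration. Put
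$$\mathit{Check}(\alpha,\beta)=\mathsf G\bigwedge_{\gamma\in\Gamma}\big((\mathit{cell}\wedge\alpha\wedge\mathit{exp}_\gamma)\to\neg\mathit{later}(\beta\wedge s{\ne}\gamma)\big).$$

For disjunctive clauses, let $\beta$ hold exactly at the first position satisfying $\mathit{cell}\wedge h$, if there is one. We call the cell starting there *marked*. Let
$$\alpha=\neg\exists y\,z\,p.\Big(\beta(p)\wedge 0\le y-z_0<N\wedge0\le z-p<N\wedge\bigwedge_j\big(i_j(y)\leftrightarrow i_j(z)\big)\wedge\big(a(y)\leftrightarrow\neg a(z)\big)\Big).$$
Each equivalence is a conjunction of two disjunctions of two atoms. At the start of a cell, $\alpha$ says that its address equals that of the marked cell. Take $\varphi=\mathit{Fmt}\wedge\mathit{Check}(\alpha,\beta)$. Given $\mathit{Fmt}$, this formula fails exactly if a wrong cell is marked.

For hidden variables, hide $h$ and take
$$\alpha=\beta=\mathit{cell}\wedge\exists z.\,(z-z_0=N\wedge(a\leftrightarrow h)[z_0,z)),$$
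$$\varphi=\mathit{Fmt}\wedge\big(\mathsf G(h\leftrightarrow\mathsf X^Nh)\to\mathit{Check}(\alpha,\beta)\big).$$
Given $\mathit{Fmt}$, this formula fails exactly if $h$ repeats one address forever and some cell with that address is wrong.

If the machine accepts, Charlie ignores $h$ and writes a correct computation, choosing accepting successors at existential configurations. He learns Eve's choice in time, since the first symbol of every configuration is $\#$. He thus wins both games.

If the machine rejects, Eve chooses rejecting successors at universal configurations for as long as the computation is correct. Every resulting play that satisfies $\mathit{Fmt}$ then contains a wrong cell. In the first game, Eve moves after seeing the symbol of each cell, so she can mark the first wrong one. In the second game, the visible play against a fixed strategy of Charlie does not depend on $h$. That strategy therefore loses when $h$ repeats the address of a wrong cell. ∎

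## 7 Conclusions and future work

We have shown that timeline-based games over discrete time, with perfect information and conjunctive clauses, remain in 2EXPTIME when plays are infinite and rules are negated and nested. Controllers can be synthesised within the same bound. By Theorem 15 and the time hierarchy theorem, the bound fails for these games if clauses may be disjunctive or variables may be hidden.

Our two triply exponential lower bounds use nested rules, and we have not proved them for the flat games of Definition 3. We also leave open whether cumulative constraints, such as a bound on the total time spent in a value between two events, can be added within 2EXPTIME.
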